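# On the Coverage of Inflated Hulls of M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a few independent M-estimators is a valid confidence interval when their limiting distribution is symmetric. Without symmetry its coverage can be zero. We ask whether enlarging the range by a fixed factor restores coverage for every shape of the population risk. In one dimension with Brownian noise it does. If the range of $B$ estimators is extended on each side by $t$ times its length, the worst miscoverage over all drifts and constraint sets lies between $q^B$ and $q^{B-1}$, where $q=1-\pi^{-1}\arctan\sqrt t$. Companion bounds hold for every two-sided Lévy limit and, uniformly over distributions, for classification thresholds. In higher dimensions, under homogeneity, convexity and an ordering of the jumps, we show that linear, Gaussian and Poisson hyperplane limits are unimodal about the target in the sense of Olshen and Savage, with an explicit index. This gives intervals for linear contrasts that involve no nuisance parameters. Counterexamples show that some structure is necessary beyond dimension one.

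## 1 Introduction

Let $\theta_0$ minimize an expected loss over a set $\Theta\subseteq\mathbb R^p$, and let $\widehat\theta_n$ minimize the corresponding sample average. In regular and irregular problems alike, one typically has
$$
r_n(\widehat\theta_n-\theta_0)\overset d\to W=\operatorname*{arg\,min}_u\mathbb Z(u),\qquad \mathbb Z=\mathbb D+\mathbb S+\mathbb X. \tag{1}
$$
Here $\mathbb D$ is a deterministic drift, $\mathbb S$ is a mean zero process, and $\mathbb X$ equals $0$ on a local constraint set $\Theta^\star$ and $+\infty$ elsewhere. The rate and all three terms are usually unknown.

HulC (Kuchibhotla, Balakrishnan and Wasserman, 2024) avoids estimating them. It computes a scalar estimator on $B$ disjoint batches and reports the range $[\widehat\theta_{\min},\widehat\theta_{\max}]$. For median unbiased estimators, the miscoverage is at most $2^{1-B}$. Bhowmick and Kuchibhotla (2024) justify this procedure by giving conditions under which $W$ is symmetric, for the three classes of limits of Pflug (1995). Their conditions require $\mathbb D+\mathbb X$ to be even, and the hull can fail completely when it is not. For example, the minimizer of Brownian motion plus $u^2$ over $[0,\infty)$ is almost surely positive, so the limiting coverage is zero for every $B$.

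This paper asks whether the failure can be repaired without learning anything about the asymmetry:

> *Is there a fixed amount of inflation that makes the hull valid for all drifts and constraints at once?*

With $R=\widehat\theta_{\max}-\widehat\theta_{\min}$, the interval in question is
$$
\widehat{\mathrm{CI}}_{B,t}=[\widehat\theta_{\min}-tR,\ \widehat\theta_{\max}+tR]. \tag{2}
$$
The table summarizes the answers. When $p>1$, the interval is applied to any linear contrast.

| Noise | Drift and constraint | Inflation | Miscoverage at most |
|---|---|---|---|
| Brownian, $p=1$ | arbitrary | any $t>0$ | $(1-\pi^{-1}\arctan\sqrt t)^{B-1}$ |
| Two-sided Lévy, $p=1$ | linear on each side | $t=1$ | $2^{1-B}$ |
| Pflug's Gaussian fields | convex, homogeneous of degree $\beta$ | $t=1.45\,p(2\beta-1)$ | $2^{1-B}$ |
| Poisson hyperplanes with ordered jumps | convex, homogeneous of degree $1$ between jumps | $t=1.45\,p$ | $2^{1-B}$ |

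The first bound is sharp up to one batch.

The interval (2) is due to Lanke (1974), who proved the bound $(1+t)^{1-B}$ for laws that are unimodal at the target. It underlies the Unimodal HulC of Kuchibhotla et al. (2024), where unimodality is a hypothesis. That hypothesis is known for particular limits, such as Chernoff's distribution (Balabdaoui and Wellner, 2014). It is false in general, since the minimizer of Brownian motion on $[0,1]$ has the arcsine law. Our contribution is to derive coverage from the variational form (1) itself. We know of no earlier coverage bound for (2) that holds for all drifts, and no unimodality result for the constrained Gaussian or Poisson hyperplane limits considered here.

Other confidence sets for minimizers use the values of the criterion. Rohde and Dümbgen (2008) use the whole path of a drifted Brownian motion. Takatsu and Kuchibhotla (2025) compare empirical risks on a second sample and obtain very general, possibly disconnected, confidence sets. Like them, we start from the fact that no competitor has smaller risk than $\theta_0$, but (2) sees only the locations of $B$ minimizers. Our multidimensional argument compares minimizers under shifts and dilations. Samorodnitsky and Shen (2013) and Shen (2018) used comparisons of this kind for processes without drift on an interval.

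Section 2 fixes notation and introduces examples. Section 3 gives the coverage results, and Section 4 examines their hypotheses in higher dimensions. Section 5 concludes. Most proofs are in the supplement.

## 2 Limiting Distributions and the Inflated Hull

### 2.1 Three Classes of Limiting Distributions

Write $\mathbb G=\mathbb D+\mathbb X$. Throughout, $\mathbb S(0)=0$ and the following holds.

**(A1)** $\mathbb G$ takes values in $[0,\infty]$ and $\mathbb G(0)=0$.

This says only that the target minimizes the population criterion. The drift is often homogeneous when the data distribution is fixed. Along triangular arrays, which govern uniform validity, it need not be (Mallick, Sarkar and Kuchibhotla, 2023). We use the classification in Bhowmick and Kuchibhotla (2024).

**Class I.** Here $\mathbb S(u)=\langle u,Y\rangle$ for a mean zero random vector $Y$.

**Class II.** Here $\mathbb S$ is a continuous centered Gaussian process with
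$$
\mathbb E(\mathbb S(u)-\mathbb S(v))^2=\gamma\int y^2|\langle s,u-v\rangle|\,d\nu(y,s).
$$
It has stationary increments and is self-similar with index $H=1/2$. That is, as processes,
$$
\mathbb S(u+\cdot)-\mathbb S(u)\overset d=\mathbb S(\cdot),\qquad \mathbb S(b\,\cdot)\overset d=b^H\mathbb S(\cdot)\qquad(u\in\mathbb R^p,\ b>0). \tag{3}
$$
The class contains $\sum_i\sigma_i\mathbb B_i(u_i)$, where the $\mathbb B_i$ are independent two-sided Brownian motions.

**Class III.** Here $\mathbb S=\Pi-\mathbb E\Pi$, where
$$
\Pi(u)=\sum_{i\ge1}V_i\mathbf 1\{\tau_i\le\langle u,U_i\rangle\}.
$$
The $\tau_i$ form a Poisson process of rate $\gamma$ on $(0,\infty)$. The marks $(V_i,U_i)\in\mathbb R\times\mathbb R^p$ are IID with law $\nu$, independent of the $\tau_i$, and $\mathbb E\|U_i\|<\infty$. We write $\mathbb Z=\Pi+\ell+\mathbb X$ with $\ell=\mathbb D-\mathbb E\Pi$.

**Example 2.1 (Cube-root estimators).** The shorth and least median of squares estimators have Class II limits with quadratic drift (Kim and Pollard, 1990). A convex constraint that is active at $\theta_0$ restricts the limiting problem to a convex cone.

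**Example 2.2 (Regression with a discontinuous error density).** Suppose that, given the covariate $X$, the error density jumps at zero from $f_-(X)>0$ to $f_+(X)>f_-(X)$. Set $J=\log(f_+/f_-)$. The negative log-likelihood has a Class III limit with linear $\ell$ (Chernozhukov and Hong, 2004). Marks $(J(x),x)$ arrive with intensity $f_+(x)F_X(dx)$, and marks $(-J(x),-x)$ with intensity $f_-(x)F_X(dx)$. The symmetry conditions of Bhowmick and Kuchibhotla (2024) do not cover this example.

**Example 2.3 (Threshold regression).** Consider least squares in the model $Y=\delta\mathbf 1\{Q>\langle\theta,X\rangle\}+\xi$, with design density and error law continuous across the threshold. The limit is in Class III with $\ell=0$ and marks $(\delta^2+2s\delta\xi,\ sX)$. Here $(\xi,X)$ has its conditional law at the threshold and $s$ is an independent fair sign. See Chan (1993) and Kang et al. (2022) for limits of this type.

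### 2.2 The Inflated Hull

Fix $B\ge2$ and $t>0$, and put $\rho=t/(1+t)$. Let $T_1,\dots,T_B$ be independent copies of a real random variable $T$. The interval (2) built from them misses zero with probability
$$
m_{B,t}(T)=\sum_{s=\pm1}\mathbb P\Big(\min_j sT_j>\rho\max_j sT_j\Big).
$$
Thus a miss requires all the copies to have one sign and to agree within a factor $\rho$.

Suppose the normalized errors of the batch estimators converge in law to $T$. Apart from the origin, the closure of the miss event in $\mathbb R^B$ is contained in the miss event for any $t'<t$. The portmanteau theorem gives
$$
\limsup_n\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_{B,t})\le m_{B,t'}(T)+\mathbb P(T=0)^B,\qquad 0<t'<t.
$$
It therefore suffices to bound $m_{B,t}$ when the limit has no atom at zero. The width of (2) is $(1+2t)R$, so it shrinks at the unknown rate of the estimator.

## 3 Sufficient Conditions for Coverage

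All our coverage bounds come from one lemma, which needs neither a median condition nor a density.

**Lemma 3.1.** *Let $q\in[1/2,1)$, and suppose that*
$$
\mathbb P(\rho x<sT\le x)\le q\,\mathbb P(sT\le x)\qquad\text{for all }x>0,\ s=\pm1. \tag{4}
$$
*Then $m_{B,t}(T)\le q^{B-1}$. If $T>0$ almost surely, this holds for any $q\in(0,1)$.*

*Proof.* Let $F$ and $F^{-1}$ be the distribution and quantile functions of $T$, and let $a=F(0)$. Write $T_j=F^{-1}(\omega_j)$ with $\omega_j$ independent uniforms.

Condition on $\max_j\omega_j=z$. A miss with $s=1$ requires $z>a$. It also requires each of the other $B-1$ variables, which are uniform on $(0,z)$, to exceed $F(\rho F^{-1}(z))$. By (4), this threshold is at least $\max\{a,(1-q)z\}$. Such a miss therefore has probability at most
$$
g(a)=\int_a^1B\min\{z-a,\,qz\}^{B-1}\,dz .
$$
Since $g(0)=q^{B-1}$, the last assertion follows.

The function $g$ is non-increasing and $\mathbb P(-T\le0)\ge1-a$, so $m_{B,t}(T)\le g(a)+g(1-a)$. In bounding this sum we may assume $a\le1/2$. Always $g(a)\le(1-a)^B$ and $g(1-a)\le a^B$.

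If $a\ge1-q$, then $a$ and $1-a$ are both at most $q$, and $(1-a)^B+a^B\le q^{B-1}$. If $a<1-q$, splitting the integral at $a/(1-q)$ gives
$$
g(a)=q^{B-1}-\Big(\frac q{1-q}\Big)^{B-1}a^B\le q^{B-1}-a^B.\qquad\square
$$

### 3.1 One-dimensional Case

In Class I with $p=1$ and median unbiased $Y$, no inflation is needed (Bhowmick and Kuchibhotla, 2024, Section 4.2). For Class II, define
$$
q_t=1-\frac1\pi\arctan\sqrt t .
$$
The arcsine law gives $q_t=\mathbb P(\min_{[\rho,1]}\mathbb B\le0)$, because $\arcsin\sqrt\rho=\arctan\sqrt t$.

**Theorem 3.2.** *Let $\mathbb S(u)=\sigma_+\mathbb B(u)$ for $u\ge0$ and $\mathbb S(u)=\sigma_-\mathbb B(u)$ for $u<0$, with $\sigma_\pm>0$. Then*
$$
q_t^{\,B}\ \le\ \sup_{\mathbb G}\,m_{B,t}(W)\ \le\ q_t^{\,B-1}.
$$
*The supremum is over all $\mathbb G$ satisfying (A1) for which $\mathbb Z$ almost surely attains its minimum.*

See Section S.1 for the proof. The drift need not be continuous, convex or homogeneous, and the constraint set is arbitrary. The upper bound rests on a correlation inequality. Increasing the increments of $\mathbb S$ moves the minimizer to the left, and it also helps $\mathbb S$ stay positive on $[\rho x,x]$.

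The theorem determines the required number of batches up to one. For 95% coverage:

| $t$ | $q_t$ | Batches necessary | Batches sufficient |
|---|---|---|---|
| $1/3$ | $5/6$ | 17 | 18 |
| $1$ | $3/4$ | 11 | 12 |
| $3$ | $2/3$ | 8 | 9 |

Since $(3/4)^B>2^{1-B}$, the calibration based on unimodality is not valid for all drifts.

Because the drift is unrestricted, the same argument applies to estimators that have no limiting distribution. Let $(X,Y)\in\mathbb R\times\{-1,1\}$. Up to a constant, the error probability of the rule that predicts $1$ when $X>\phi$ is $\mathbb E[Y\mathbf 1\{X\le\phi\}]$. Let $\theta_0\in[-\infty,\infty]$ be any minimizer.

Draw $B$ independent batches with independent Poisson$(n)$ sizes. Let $\widehat\theta^{(j)}$ be the smallest minimizer of $\sum_iY_i\mathbf 1\{X_i\le\phi\}$ in batch $j$. Let $N(\phi)$ count the pooled covariates that are at most $\phi$. Let $N_{\min}$ and $N_{\max}$ be the extremes of the ranks $N(\widehat\theta^{(j)})$, and let $R_N$ be their difference. Define
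$$
\widehat C_k=\{\phi:\ N_{\min}-tR_N-k\le N(\phi)\le N_{\max}+tR_N+k\}.
$$

**Theorem 3.3.** *There is a sequence $\varepsilon_k\to0$, depending only on $B$ and $t$, such that*
$$
\mathbb P(\theta_0\notin\widehat C_k)\le q_t^{\,B-1}+\varepsilon_k
$$
*for every $n$, every law of $(X,Y)$ under which $X$ has no atoms, and every minimizer $\theta_0$.*

Hence any $k=k_n\to\infty$ gives uniform asymptotic validity. No margin condition or uniqueness of $\theta_0$ is needed.

The next result covers Class III in one dimension when $\ell$ is linear on each half-line. It also covers change-point limits with unequal variances or heavy tails.

**Theorem 3.4.** *Suppose $(\mathbb Z(u))_{u\ge0}$ and $(\mathbb Z(-u))_{u\ge0}$ are independent Lévy processes tending to $+\infty$, possibly with different laws. Let $W$ be the smallest, or the largest, minimizer of the lower semicontinuous version of $\mathbb Z$. Then $m_{B,1}(W)\le2^{1-B}$.*

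Tripling the hull therefore recovers the guarantee that symmetry would have given, with the same number of batches. Theorems 3.3 and 3.4 are also proved in Section S.1.

### 3.2 Multidimensional Case

Following Olshen and Savage (1970), call $W$ *$\kappa$-unimodal* about zero if
$$
\mathbb P(W\in cA)\le c^\kappa\,\mathbb P(W\in A)\qquad\text{for all }c\ge1\text{ and Borel }A\subseteq\mathbb R^p. \tag{5}
$$
The case $\kappa=p$ is star unimodality: a density, if there is one, decreases along every ray from the origin. Property (5) passes to weak limits, because it is equivalent to $\mathbb Eg(W/c)\le c^\kappa\mathbb Eg(W)$ for bounded continuous $g\ge0$. Paul and Kuchibhotla (2025) use it as an assumption on the data in inference for a mode. Here it is a conclusion.

We assume the following.

**(A2)** $\Theta^\star$ is a closed cone. Almost surely, $\mathbb Z(u)\to\infty$ as $\|u\|\to\infty$, and $\mathbb Z$ has a unique minimizer.

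When $\Theta^\star$ is convex, we take it to have non-empty interior, passing to its span if necessary. In Class III, the hyperplanes cut this interior into open cells. Minimizers then refer to the lower semicontinuous extension of $\mathbb Z$ from these cells. For this class we also need an ordering of the jumps.

**(A3)** There is a random triple $(V,V',U)$ with $V'\le V$ such that $(V,U)$ and $(-V',-U)$ both have law $\nu$.

In words, crossing a hyperplane in a given direction costs stochastically more when moving away from the origin than when moving toward it. Marks with $V=0$ are allowed, and it is enough that one representation $(\gamma,\nu)$ of $\Pi$ satisfies (A3).

**Theorem 3.5.** *Assume (A2). In parts (i) and (ii), let $\mathbb D$ be real-valued with $\mathbb D(cu)=c^\beta\mathbb D(u)$ for $c>0$.*

*(i) In Class I, if $Y$ is Gaussian and $\beta>1$, then $W$ is $p(\beta-1)$-unimodal.*

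*(ii) Suppose $\mathbb D$ and $\Theta^\star$ are convex and $\beta\ge1$. Let $\mathbb S$ be any continuous process, Gaussian or not, satisfying (3) with $0<H<1$. Then $W$ is $\kappa$-unimodal with*
$$
\kappa=p\,\frac{\beta-H}{1-H}.
$$
*In Class II this gives $\kappa=p(2\beta-1)$.*

*(iii) In Class III, suppose $\Theta^\star$ is convex, $\ell$ is real-valued, convex and positively homogeneous of degree one, and (A3) holds. Then $W$ is star unimodal. If $\ell=0$, uniqueness may be dropped from (A2), provided $W$ is drawn uniformly from the minimizing cells.*

See Section S.2 for the proof. Part (i) is elementary. For the other two parts no formula for the law of $W$ is available. We instead minimize over a randomly shifted lattice, where the minimizer has a density that is monotone in the increments of $\mathbb Z$.

**Corollary 3.6.** *In each case of Theorem 3.5, with the corresponding index $\kappa$ and for every $v\in\mathbb R^p$,*
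$$
m_{B,t}(\langle v,W\rangle)\le(1-\rho^\kappa)^{B-1}.
$$
*This is at most $2^{1-B}$ whenever $t\ge\kappa/\log2$.*

**Example 2.1 (Revisited).** Here $\beta=2$, so $W$ is $3p$-unimodal. This holds for every positive definite Hessian, every convex cone and every non-degenerate Class II covariance.

**Example 2.2 (Revisited).** Take $\gamma=2\int f_+\,dF_X$. Draw $X$ with law proportional to $f_+\,dF_X$, and then draw $\eta$ Bernoulli with mean $f_-(X)/f_+(X)$. Let $(V,V',U)$ equal
$$
(J(X),\ \eta J(X),\ X)\qquad\text{or}\qquad(-\eta J(X),\ -J(X),\ -X)
$$
with probability $1/2$ each. This reproduces the intensities of the non-zero marks, and $V'\le V$. The map $(V,V',U)\mapsto(-V',-V,-U)$ exchanges the two cases, so (A3) holds. Under (A2), the limit of the maximum likelihood estimator is therefore star unimodal. The inflated hull with $t=1.45\,p$ needs no estimate of $f_+$, $f_-$ or $F_X$.

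**Example 2.3 (Revisited).** Take $V'=V-2\delta^2$. Then $(-V',-U)$ is $(V,U)$ with $s$ replaced by $-s$. Hence (A3) holds for every error law, including skewed ones.

## 4 Necessity of Structure in Higher Dimensions

Theorem 3.2 does not extend to contrasts in dimension two. Convexity without homogeneity requires inflation at least exponential in $p$, and the index in Theorem 3.5(ii) is nearly optimal.

**Theorem 4.1.** *The following statements hold in Class II, already for processes $\sum_i\sigma_i\mathbb B_i(u_i)$.*

*(i) If $p=2$, then for all $B$ and $t$, the supremum of $m_{B,t}(\langle e_1,W\rangle)$ over $\mathbb G$ satisfying (A1) equals $1$.*

*(ii) Fix $B$ and $1<a<4$, and let $t=a^p$. The supremum of $m_{B,t}(\langle v,W\rangle)$ over covariances, contrasts and convex $\mathbb G$ satisfying (A1) tends to $1$ as $p\to\infty$.*

*(iii) The index $p(2\beta-1)$ in Theorem 3.5(ii) cannot be replaced by any number smaller than $(p-1)(2\beta-1)$.*

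See Section S.3 for the proof. In particular, star unimodality can fail in Class II when $\beta=2$ and $p\ge2$.

## 5 Conclusions

Hull-based inference for M-estimators does not need symmetry. With Brownian noise in one dimension, the optimality of the target is enough, and the arcsine law gives the price up to one batch. In higher dimensions, convexity and scaling give a generalized unimodality whose index does not depend on the unknown covariance or cone.

Two questions remain open. First, Corollary 3.6 uses inflation of order $p$, and we only know that order $\sqrt p$ is necessary for fixed $B$. The latter follows by minimizing $\sum_i\{\mathbb B_i(u_i)+u_i^2\}$ over the positive orthant and applying the central limit theorem to the sum of the IID coordinates. Second, we do not know whether some finite inflation, depending only on $p$, suffices for all convex drifts in Class II.

# Supplement

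## S.1 Proofs of results in Section 3.1

We use Harris's inequality: two events that are both increasing, or both decreasing, in finitely many independent real random variables are non-negatively correlated (Esary et al., 1967).

**Lemma S.1.** *Let $\mathbb S$ be a càdlàg process with independent increments on an interval $I\ni0$, with $\mathbb S(0)=0$, and let $\mathbb G$ satisfy (A1). Suppose $W$ minimizes $\mathbb Z=\mathbb S+\mathbb G$. Suppose also that $W$ is the almost sure limit of the smallest minimizers $W_k$ of $\mathbb Z$ over deterministic finite sets $\Gamma_k\ni0$. Then, for $x>0$ and $s=\pm1$ with $sx\in I$,*
$$
\mathbb P(\rho x<sW\le x)\le\mathbb P\Big(\inf_{\rho x\le u\le x}\mathbb S(su)\le0\Big)\,\mathbb P(sW\le x).
$$

*Proof.* Let $C$ denote the infimum in the statement. Let $C_k$ be the corresponding minimum over finite sets that contain both endpoints and increase to a dense subset of $[\rho x,x]$. Then $C_k\to C$.

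Both $W_k$ and $C_k$ are functions of finitely many independent left-to-right increments of $\mathbb S$. Increasing one increment adds a non-decreasing function to $\mathbb Z$, so it cannot increase $W_k$. The variable $C_k$ is non-decreasing in the increments if $s=1$, and non-increasing if $s=-1$. In both cases Harris's inequality gives
$$
\mathbb P(sW_k\le a,\ C_k>c)\ge\mathbb P(sW_k\le a)\,\mathbb P(C_k>c).
$$
Let $k\to\infty$ at values $a$ and $c$ that are not atoms of $sW$ and $C$. Then let $a\downarrow x$ and $c\downarrow0$ to get
$$
\mathbb P(sW\le x,\ C>0)\ge\mathbb P(sW\le x)\,\mathbb P(C>0).
$$
If $C>0$, then (A1) gives $\mathbb Z(su)>0=\mathbb Z(0)$ on $[\rho x,x]$, so $sW\notin[\rho x,x]$. The left side is therefore at most $\mathbb P(sW\le\rho x)$. Subtracting from $\mathbb P(sW\le x)$ proves the lemma. $\square$

### S.1.1 Proof of Theorem 3.2

Choose finite sets $\Gamma_k\ni0$ increasing to a set $\Gamma$ such that $\{(u,\mathbb G(u)):u\in\Gamma\}$ is dense in the graph of $\mathbb G$ over $\{\mathbb G<\infty\}$. Continuity of $\mathbb S$ gives $\mathbb Z(W_k)\downarrow\min\mathbb Z$. The same device shows that the infimum of $\mathbb Z$ over any deterministic set is measurable.

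Fix $a<b$. When both infima are finite, $\inf_{u\ge b}\mathbb Z(u)-\inf_{u\le a}\mathbb Z(u)$ equals
$$
\{\mathbb S(b)-\mathbb S(a)\}+\inf_{u\ge b}\{\mathbb Z(u)-\mathbb S(b)\}-\inf_{u\le a}\{\mathbb Z(u)-\mathbb S(a)\}.
$$
The three terms are independent and the first has a density. Hence, almost surely, there is no rational pair $a<b$ for which both infima equal $\min\mathbb Z$. It follows that $W$ is unique and that every minimizing sequence converges to it. In particular, $W_k\to W$.

Lemma S.1 and Brownian scaling now give (4) with $q=q_t\in(1/2,1)$. Lemma 3.1 gives the upper bound.

For the lower bound, take $\rho<\rho'<1$, $\Theta^\star=\{0\}\cup[\rho',1]$ and $\mathbb D(u)=\varepsilon|u|$. A miss occurs whenever all $B$ copies of $W$ are non-zero. Therefore
$$
m_{B,t}(W)\ge\mathbb P\Big(\min_{[\rho',1]}\mathbb S<-\varepsilon\Big)^B.
$$
Let $\varepsilon\downarrow0$ and then $\rho'\downarrow\rho$. $\square$

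### S.1.2 Proof of Theorem 3.3

Let $F$ be the distribution function of $X$. Use the coordinate $u=n\{F(\phi)-F(\theta_0)\}$, which ranges over a compact interval $I\ni0$. Each batch becomes a unit-rate Poisson process on $I$ with independent marks $\pm1$, whose probabilities may depend on the location.

Let $\mathbb Z(u)$ be the batch criterion minus its value at $0$, and put $\mathbb G=\mathbb E\mathbb Z$ and $\mathbb S=\mathbb Z-\mathbb G$. Optimality of $\theta_0$ gives (A1). The process $\mathbb S$ is centered, has independent increments and jumps of size one, and satisfies $\operatorname{Var}\mathbb S(u)=|u|$.

In this coordinate, the estimator is the smallest minimizer $W$ of the right-continuous step function $\mathbb Z$. It is the limit of the smallest minimizers on grids of vanishing mesh, so Lemma S.1 applies.

Fix a small $\delta>0$. Put $\rho'=\rho(1-\delta)/(1+\delta)$, $t'=\rho'/(1-\rho')$ and $q'=q_{t'}+\delta<1$. We claim that there is $x_0=x_0(t,\delta)$ such that, in every model,
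$$
\mathbb P\Big(\inf_{\rho'x\le u\le x}\mathbb S(su)\le0\Big)\le q'\qquad\text{whenever }x\ge x_0\text{ and }sx\in I.
$$
Take any sequence of models and any $x_m\to\infty$. The right-continuous versions of $x_m^{-1/2}\mathbb S(sx_mu)$, $0\le u\le1$, are martingales with predictable variation $u$ and jumps of size $x_m^{-1/2}$. Such martingales converge weakly to Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4). The probabilities above therefore converge to $q_{t'}$, which proves the claim.

Set $\widetilde W=W\mathbf 1\{|W|\ge x_0\}$. Then $\widetilde W$ satisfies (4) with $(\rho',q')$:

- For $x<x_0$, the left side is zero.
- For $x\ge x_0$ with $sx\in I$, it follows from Lemma S.1 and the claim.
- For $sx\notin I$, it follows from the inequality at the endpoint of $I$.

Thus $m_{B,t'}(\widetilde W)\le(q')^{B-1}$.

It remains to pass to ranks. Let $\Lambda(u)$ be the signed number of pooled points between $0$ and $u$. Then $N(\widehat\theta^{(j)})-N(\theta_0)=\Lambda(W^{(j)})$, where $W^{(j)}$ is the minimizer in batch $j$. Extend $\Lambda$ to a two-sided Poisson process of rate $B$ on $\mathbb R$. Let $E_k$ be the event that, for all $u$,
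$$
|\Lambda(u)|>k\quad\Longrightarrow\quad|u|\ge x_0\ \text{ and }\ |\Lambda(u)/(Bu)-1|\le\delta .
$$
Its probability does not depend on the model, and tends to one by the strong law.

If $\theta_0\notin\widehat C_k$, then for some sign $s$, every $s\Lambda(W^{(j)})$ exceeds $k$ and
$$
\min_js\Lambda(W^{(j)})>\rho\max_js\Lambda(W^{(j)}).
$$
On $E_k$ this implies $\min_js\widetilde W^{(j)}>\rho'\max_js\widetilde W^{(j)}$. The miscoverage is therefore at most $(q')^{B-1}+\mathbb P(E_k^c)$ in every model. Let $k\to\infty$ and then $\delta\downarrow0$. $\square$

### S.1.3 Proof of Theorem 3.4

The argument is a two-sided version of the subadditivity of renewal functions in fluctuation theory (Bertoin, 1996).

Work with the lower semicontinuous version of $\mathbb Z$, and fix $y>0$. Define $\mathbb Z'(u)=\mathbb Z(u)$ for $u\le0$, and $\mathbb Z'(u)=\mathbb Z(y+u)-\mathbb Z(y)$ for $u>0$. Then $\mathbb Z'\overset d=\mathbb Z$. Let $W'$ be its minimizer, selected by the same rule as $W$.

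Suppose $y<W\le2y$. Then $\mathbb Z'(u)\ge\mathbb Z'(W-y)$ for all $u>y$, with strict inequality if $W$ is the largest minimizer. Under either rule, $W'\le y$. Hence
$$
\mathbb P(y<W\le2y)\le\mathbb P(W\le y).
$$
Reflection gives the same inequality for $-W$. This is (4) with $\rho=q=1/2$, and Lemma 3.1 applies. $\square$

## S.2 Proofs of results in Section 3.2

Let $K=\Theta^\star$ be a closed convex cone with non-empty interior. Suppose $\mathbb Z$ is jointly measurable, is finite exactly on $K$, and tends to infinity. For $u\in K$, write $\Delta_u\mathbb Z(h)=\mathbb Z(u+h)-\mathbb Z(u)$.

Let $\mathcal L$ be the integer lattice of $\mathbb R^p$, and let $\zeta$ be uniform on $[0,1)^p$ and independent of $\mathbb Z$. Draw $W_\varepsilon$ uniformly from the finitely many minimizers of $\mathbb Z$ on $\varepsilon(\zeta+\mathcal L)$.

**Lemma S.2.** *Let $a\ge0$. Suppose that for every $u\in K$ and $c>1$ there is $\lambda>0$ such that, on any countable set of values of $h$, the processes below can be coupled to satisfy*
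$$
\Delta_{cu}\mathbb Z(h)\le\lambda\,\Delta_u\mathbb Z(c^ah).
$$
*If $W_\varepsilon\overset d\to W$ as $\varepsilon\downarrow0$, then $W$ is $p(1+a)$-unimodal.*

*Proof.* For an array $z=(z_j)_{j\in\mathcal L}$ with $z_0=0$, define
$$
w(z)=\frac{\mathbf 1\{z_j\ge0\text{ for all }j\}}{\#\{j:z_j=0\}}.
$$
This function is non-decreasing in $z$, and $w(\lambda z)=w(z)$ for $\lambda>0$. Summing over lattice points and integrating over $\zeta$ shows that $W_\varepsilon$ has density
$$
f_\varepsilon(u)=\varepsilon^{-p}\,\mathbb E\,w\big((\Delta_u\mathbb Z(\varepsilon j))_{j\in\mathcal L}\big),\qquad u\in K,
$$
with $f_\varepsilon=0$ outside $K$.

Put $b=c^a$. The coupling gives $f_\varepsilon(cu)\le b^pf_{b\varepsilon}(u)$. For bounded continuous $g\ge0$, it follows that
$$
\mathbb Eg(W_\varepsilon/c)=c^p\int g(u)f_\varepsilon(cu)\,du\le(cb)^p\,\mathbb Eg(W_{b\varepsilon}).
$$
Letting $\varepsilon\downarrow0$ gives (5). $\square$

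### S.2.1 Proof of Theorem 3.5

**Part (i).** Write $Y=AN$ with $N$ standard normal in $\mathbb R^p$, so that $W=\psi(N)$ for a map $\psi$. Homogeneity gives $\psi(\lambda x)=\lambda^{1/(\beta-1)}\psi(x)$ wherever the minimizer is unique. Thus $W/c=\psi(N/\lambda)$ with $\lambda=c^{\beta-1}\ge1$. The density of $N/\lambda$ is at most $\lambda^p$ times that of $N$, which gives (5).

**Part (ii).** The process $\mathbb Z$ is continuous on $K$, and $K$ is the closure of its interior. The lattice minimum therefore converges to $\min\mathbb Z$, and (A2) gives $W_\varepsilon\to W$.

Fix $u\in K$ and $c>1$. Put $a=(\beta-1)/(1-H)$ and $b=c^a$. The function $\varphi=\Delta_u\mathbb G$ is convex, takes values in $(-\infty,\infty]$, and vanishes at zero. Homogeneity and then convexity give
$$
\Delta_{cu}\mathbb G(h)=c^\beta\varphi(h/c)\le\frac{c^\beta}{bc}\,\varphi(bh)=b^{-H}\Delta_u\mathbb G(bh).
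$$
By (3), the processes $\Delta_{cu}\mathbb S(\cdot)$ and $b^{-H}\Delta_u\mathbb S(b\,\cdot)$ have the same law, so we may couple them to be equal. Lemma S.2 applies with $\lambda=b^{-H}$, and $p(1+a)=p(\beta-H)/(1-H)$.

**Part (iii).** Since $\mathbb E\|U\|<\infty$, only finitely many hyperplanes meet any bounded set. On each cell, $\mathbb Z$ equals $\ell$ plus a constant. For each $\varepsilon$, the shifted lattice almost surely avoids the hyperplanes and the boundary of $K$.

If the minimizer is unique, the lattice minimum again converges to $\min\mathbb Z$. Lower semicontinuity and (A2) then give $W_\varepsilon\to W$ along any sequence $\varepsilon\downarrow0$. If $\ell=0$, the minimizing cells form a finite union of bounded open convex sets. For small $\varepsilon$, the lattice minimizers are exactly the lattice points of this union, so $W_\varepsilon$ converges in law to a uniform point of it.

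We now find the law of $\Delta_u\Pi$. The points $(\tau_i,V_i,U_i)$ form a Poisson process with intensity $\gamma\,d\tau\,\nu(dy,ds)$ on $\{\tau>0\}$. Map each point $(\tau,y,s)$ to
$$
(\tilde\tau,\tilde y,\tilde s)=\begin{cases}(\tau-\langle u,s\rangle,\ y,\ s),&\tau>\langle u,s\rangle,\\ (\langle u,s\rangle-\tau,\ -y,\ -s),&\tau\le\langle u,s\rangle.\end{cases}
$$
For fixed $h$, the point almost surely contributes $\tilde y\mathbf 1\{\tilde\tau\le\langle h,\tilde s\rangle\}$ to $\Delta_u\Pi(h)$.

The image is a Poisson process on $\{\tilde\tau>0\}$. Its intensity is $\gamma\,d\tilde\tau\,d\nu$ where $\tilde\tau>-\langle u,\tilde s\rangle$, and $\gamma\,d\tilde\tau\,d\check\nu$ elsewhere. Here $\check\nu$ is the law of $(-V,-U)$, which by (A3) is the law of $(V',U)$. Hence, with IID triples from (A3) and jointly over any countable set of $h$,
$$
\Delta_u\Pi(h)\overset d=\sum_i\Big[V_i-(V_i-V_i')\mathbf 1\{\tau_i\le-\langle u,U_i\rangle\}\Big]\mathbf 1\{\tau_i\le\langle h,U_i\rangle\}.
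$$
Since $\tau_i>0$ and $V_i'\le V_i$, replacing $u$ by $cu$ with $c>1$ can only decrease the right side.

Finally, $\bar\ell=\ell+\mathbb X$ is subadditive and positively homogeneous. Thus $\bar\ell(cu+h)\le\bar\ell(u+h)+(c-1)\bar\ell(u)$, which says that $\Delta_{cu}\bar\ell\le\Delta_u\bar\ell$. Lemma S.2 applies with $a=0$ and $\lambda=1$. $\square$

### S.2.2 Proof of Corollary 3.6

Let $T=\langle v,W\rangle$. Apply (5) with $c=1/\rho$ and $A=\{u:0<s\langle v,u\rangle\le\rho x\}$. This gives
$$
\mathbb P(\rho x<sT\le x)\le(1-\rho^\kappa)\,\mathbb P(0<sT\le x).
$$
Apply the last assertion of Lemma 3.1 to the law of $sT$ given $sT>0$, for each sign of positive probability. We obtain
$$
m_{B,t}(T)\le(1-\rho^\kappa)^{B-1}\{\mathbb P(T>0)^B+\mathbb P(T<0)^B\}\le(1-\rho^\kappa)^{B-1}.
$$
The final claim follows from $\rho^\kappa\ge e^{-\kappa/t}$. $\square$

## S.3 Proof of Theorem 4.1

The minimizers below are almost surely unique. Indeed, a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

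**Part (i).** Take $\mathbb S(u)=\mathbb B_1(u_1)+\mathbb B_2(u_2)$, $\mathbb D(u)=|u_1|$ and $\Theta^\star=\{0\}\cup(\{1\}\times[0,L])$. As $L\to\infty$, we have $\min_{[0,L]}\mathbb B_2\to-\infty$. The first coordinate of $W$ then equals $1$ with probability tending to one. When this happens for all $B$ copies, the interval is $\{1\}$.

**Part (ii).** Let $\Theta^\star=\{u:u_i\ge0,\ \sum_iu_i\le1\}$, $\mathbb S(u)=\sum_i\varepsilon^i\mathbb B_i(u_i)$ and $\mathbb D(u)=\varepsilon^{p+1}\|u\|^2$. Denote the minimizer by $W^\varepsilon$. Define $w_k$ recursively as the minimizer of $\mathbb B_k$ on $[0,1-\sum_{i<k}w_i]$. Almost surely it is unique and interior to this interval.

We show by induction on $k$ that $W^\varepsilon_k\to w_k$ as $\varepsilon\downarrow0$. Suppose this holds for all $i<k$. Then $(W_1^\varepsilon,\dots,W_{k-1}^\varepsilon,w_k,0,\dots,0)$ is eventually feasible. Comparing criterion values gives $\mathbb B_k(W_k^\varepsilon)\le\mathbb B_k(w_k)+O(\varepsilon)$. Every limit point of $W_k^\varepsilon$ lies in $[0,1-\sum_{i<k}w_i]$, so it equals $w_k$.

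By Brownian scaling, $1-\sum_iw_i=\prod_{i\le p}A_i$ for IID arcsine variables $A_i$, which satisfy $\mathbb E\log A_i=-\log4$. The contrast $T=\sum_iW_i^\varepsilon$ is at most one, so a miss occurs whenever all its copies exceed $\rho$. Therefore
$$
\liminf_{\varepsilon\downarrow0}m_{B,t}(T)\ge\mathbb P\Big(\prod_{i\le p}A_i<\frac1{1+a^p}\Big)^B.
$$
Since $a<4$, the right side tends to one by the law of large numbers.

**Part (iii).** We may assume $p\ge2$. Write $u=(x,y)\in\mathbb R\times\mathbb R^{p-1}$ and $\mathbb S'(y)=\sum_{i\ge2}\mathbb B_i(y_i)$. With no constraint, take
$$
\mathbb Z(x,y)=\mathbb B_1(x)+\varepsilon\,\mathbb S'(y)+(|x|+\varepsilon\|y\|_1)^\beta .
$$
This satisfies the hypotheses of Theorem 3.5(ii). Let $(x_\varepsilon,y_\varepsilon)$ be its minimizer. Let $T$ minimize $\mathbb B_1(x)+|x|^\beta$, and note that $T\ne0$ almost surely.

For each $\delta\in(0,1)$ there is a finite random $C_\delta$ with $|\mathbb S'(y)|\le C_\delta+\delta\|y\|_1$. Superadditivity of $z\mapsto z^\beta$ and the bound $z^\beta-\delta z\ge-\delta$ on $[0,\infty)$ give
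$$
\mathbb Z(x,y)\ge\mathbb B_1(x)+|x|^\beta-\varepsilon C_\delta-\delta .
$$
Comparison with $\mathbb Z(T,0)$ shows that $x_\varepsilon\to T$.

The point $y_\varepsilon$ minimizes
$$
\mathbb S'(y)+\varepsilon^{-1}\big\{(|x_\varepsilon|+\varepsilon\|y\|_1)^\beta-|x_\varepsilon|^\beta\big\}.
$$
The second term is at least $\beta|x_\varepsilon|^{\beta-1}\|y\|_1$, so $y_\varepsilon$ stays bounded. This term also converges locally uniformly to $\lambda\|y\|_1$, where $\lambda=\beta|T|^{\beta-1}$. By Brownian scaling,
$$
(x_\varepsilon,y_\varepsilon)\overset d\to W^0=(T,\ \lambda^{-2}M_2,\dots,\lambda^{-2}M_p).
$$
Here the $M_i$ are independent of $T$ and are IID copies of the minimizer of $\mathbb B(u)+|u|$.

The variable $M_i$ has a bounded density (Bhattacharya and Brockwell, 1976). Conditioning on $T$ therefore gives, for a constant $C$ and all $\eta>0$,
$$
\mathbb P(\|W^0\|_\infty\le\eta)\le C\,\eta^{(2\beta-1)(p-1)}.
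$$
If every $(x_\varepsilon,y_\varepsilon)$ were $\kappa$-unimodal, then $W^0$ would be too. Property (5) would then give $\mathbb P(\|W^0\|_\infty\le\eta)\ge c\,\eta^\kappa$ for some $c>0$ and all small $\eta$. Hence $\kappa\ge(p-1)(2\beta-1)$. $\square$
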